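# Cancellation or Exponential Growth: Static Incremental ISS Controllers for a Class of Quadratic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental input-to-state stability (δ-ISS) bounds the distance between two trajectories by the distances between their initial states and inputs. A data-driven design of Zaker, Angeli and Lavaei achieves it with a polynomial feedback that cancels every nonlinear term. We ask how large a feedback must be when cancellation is impossible. We consider polynomial plants, with any number of inputs, whose unactuated equations are at most quadratic and are affine in the actuated states. For locally Lipschitz static feedback, the Euclidean norm and unrestricted external inputs, we prove a dichotomy: either all nonlinear terms can be cancelled, or every δ-ISS feedback grows at least exponentially. No Lyapunov function is assumed, and the obstruction comes from the topology of loop spaces. When the unactuated dynamics are bilinear and uniformly exponentially stable, an explicit feedback attains exponential growth. In particular, the Lorenz system actuated in its first equation can be made δ-ISS, but not by polynomial feedback. The same holds for a damped rigid body with one torque about its major or minor axis.

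## I. Introduction

A stabilizing controller compares each trajectory with an equilibrium. Synchronization, tracking and symbolic abstraction require all trajectories to be compared with each other, and δ-ISS [2] expresses this requirement. For polynomial plants one usually looks for a polynomial controller, since the search can then be posed as a sum-of-squares (SOS) program.

Zaker, Angeli and Lavaei [1] give such a program, built from two measured trajectories. Its equality constraints make the closed loop linear. In their case study, a spacecraft with three torques, the controller removes the gyroscopic terms exactly. Suppose that two of the torques are replaced by dampers, so that the gyroscopic terms can no longer be removed. Ordinary input-to-state stability (ISS) is still achieved by a linear feedback. One might expect δ-ISS to be achieved by a polynomial of higher degree, perhaps with a richer Lyapunov function. We show that no polynomial works, that an exponentially growing feedback does, and that this is an instance of a general phenomenon.

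**Related Literature.** Sufficient conditions for contraction by feedback are given from data in [3], and for tensor-structured polynomial models in [4]. Incremental backstepping [5] needs nonvanishing virtual control gains and measures distance in a metric produced by the design. Control contraction metrics [6] yield tracking controllers that are given the reference trajectory. These works construct controllers, and do not bound the growth of all possible ones.

On the negative side, a stable polynomial vector field need not have a polynomial Lyapunov function [7], even under exponential stability [8]. Those results concern certificates for a fixed vector field. Lower bounds on the size of a feedback near the origin are derived from Brockett's condition in [9]. We know of no earlier superpolynomial lower bound for δ-ISS feedback.

Several of our tools are borrowed. Passing to the leading homogeneous part and using its parity is a familiar step; see, for example, [8]. The linear relation between length and homological degree in loop spaces is due to Gromov [10], and the finite-dimensional approximation of path spaces comes from Morse theory [11]. The upper bound follows the variational approach of contraction analysis [12].

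**Core Contributions.** For the plants of Definition 2.1 and the static feedbacks of Definition 2.2, we prove the following.

1. If a nonlinear term lies outside the actuated equations, every δ-ISS feedback grows at least exponentially (Theorem 3.6).
2. If the unactuated dynamics are bilinear and uniformly exponentially stable, exponential growth suffices (Theorem 3.8).
3. For one input and under a range condition, we characterize exactly when a δ-ISS feedback exists (Corollary 3.9).
4. With noise-free data satisfying a rank condition, the program of [1] is feasible exactly when some δ-ISS feedback of subexponential growth exists (Corollary 3.10).

**Organization.** Section II states the problem. Section III proves the bounds and their consequences, Section IV applies them to physical systems, and Section V lists what remains open.

## II. Problem Description

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|v|_\infty$ for the essential supremum of a signal. The reverse of a path $\phi$ is $\bar\phi$, and $\phi*\psi$ is $\phi$ followed by $\psi$.

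**Definition 2.1.** A *plant* is a system with state $x=(z,y)\in\mathbb R^p\times\mathbb R^m$ of the form

$$
\dot z=Az+By+N(y)z+Q(z),\qquad \dot y=h(x)+u. \tag{1}
$$

Here $N(y)=\sum_{i=1}^m y_iN_i$ with $N_i\in\mathbb R^{p\times p}$, the map $Q$ is homogeneous quadratic, and $h$ is a polynomial of any degree with $h(0)=0$. The plant is *matched* if $N=0$ and $Q=0$.

Any system with a constant input matrix of full column rank splits into unactuated states $z$ and actuated states $y$ after a linear change of coordinates. Definition 2.1 asks that $\dot z$ be at most quadratic and, as in integrator backstepping, affine in $y$.

**Definition 2.2.** A locally Lipschitz map $k:\mathbb R^{p+m}\to\mathbb R^m$ is a *δ-ISS feedback* if (1) with $u=k(x)+v$ is forward complete and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
|x(t)-\tilde x(t)|\le\beta(|x(0)-\tilde x(0)|,t)+\gamma(|v-\tilde v|_\infty) \tag{2}
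$$

for all $t\ge0$, all initial states, and all locally essentially bounded measurable inputs $v,\tilde v$ with values in $\mathbb R^m$. The *growth* of $k$ is

$$
\Gamma_k(R)=\max_{|x|\le R}|k(x)|.
$$

This is the property certified by the main theorem of [1].

> **Problem 2.3.** Given a plant that is not matched, determine how slowly $\Gamma_k$ can grow for a δ-ISS feedback $k$.

## III. Growth of δ-ISS Feedback

From here through the proof of Theorem 3.6(ii), $k$ is a fixed δ-ISS feedback. Divide the segment between two pairs (initial state, input) into steps of size at most one, and apply (2) to each step. With $C=\beta(1,0)+\gamma(1)$, this gives

$$
|x(t)-\tilde x(t)|\le C\big(1+|x(0)-\tilde x(0)|+|v-\tilde v|_\infty\big). \tag{3}
$$

A *motion* is a $C^1$ curve $(z,y)$ on an interval $[0,T]$ that satisfies the first equation of (1). Every motion is a closed-loop solution, namely for the input

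$$
v=\dot y-h(x)-k(x), \tag{4}
$$

extended by zero after time $T$.

We first extract information about the leading part of the plant,

$$
\dot z=N(y)z+Q(z). \tag{5}
$$

**Lemma 3.1.** Let $(z,y)$ be a $C^1$ solution of (5) on $[0,T]$, and let $\tilde z_0\in\mathbb R^p$. Then (5) has a solution $(\tilde z,\tilde y)$ on $[0,T]$, with $\tilde y\in L^\infty$ and $\tilde z(0)=\tilde z_0$, such that $|\tilde z-z|_\infty$ and $|\tilde y-y|_\infty$ are at most $C|\tilde z_0-z(0)|$.

*Proof.* The scaling $x(\cdot)\mapsto\lambda^{-1}x(\cdot/\lambda)$ turns motions into solutions of

$$
\dot z=N(y)z+Q(z)+\lambda^{-1}(Az+By). \tag{6}
$$

For large $\lambda$, the solution $z_\lambda$ of (6) with the given $y$ and $z(0)$ exists on $[0,T]$, and $z_\lambda\to z$ uniformly. Undo the scaling, and apply the input (4) of the resulting motion from the initial state $\lambda(\tilde z_0,y(0))$. After rescaling, (3) gives a solution $(\tilde z_\lambda,\tilde y_\lambda)$ of (6) within $C(\lambda^{-1}+|\tilde z_0-z(0)|)$ of $(z_\lambda,y)$.

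Along a subsequence, $\tilde z_\lambda$ converges uniformly and $\tilde y_\lambda$ converges weak-$*$. Since (6) is affine in $y$, the limit solves (5), and it inherits the bounds. ∎

Let $\mathfrak h$ be the Lie algebra generated by the $N_i$. Let $H$ be the corresponding connected matrix group, which consists of the finite products of matrices $e^{sN_i}$.

**Lemma 3.2.** The group $H$ is bounded, and $Q(z)\in\mathfrak hz$ for every $z$. In particular, $N=0$ implies $Q=0$.

*Proof. Step 1: boundedness.* For smooth $y$, let $\dot U=N(y)U$ with $U(0)=I$. Then $U(t)\in H$, and every element of $H$ equals $U(T)$ for some such $y$. Taking $\tilde z_0=0$ in Lemma 3.1 forces $\tilde z\equiv0$, so $|z(T)|\le C|z(0)|$ along (5). The solution from $\eta z_0$ is $\eta U(t)z_0+O(\eta^2)$ as $\eta\to0$. Hence $\|U(T)\|\le C$.

The closure $G$ of $H$ is therefore compact. After a linear change of $z$, we may and do assume that $G$ is orthogonal, so each $N_i$ is skew-symmetric. This changes only constants.

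*Step 2: a rotating frame.* For $g\in G$, put $Q_g(z)=g^{-1}Q(gz)$. Let $t\mapsto q_t$ be a continuous curve in the convex hull of $\{Q_g:g\in G\}$, and let $\dot z=q_t(z)$ on $[0,T]$. We claim that for each $\tilde z_0$ there are a measurable $W:[0,T]\to\mathfrak h$ and a curve $\tilde z$ starting at $\tilde z_0$ with

$$
\dot{\tilde z}=q_t(\tilde z)+W\tilde z,\qquad |\tilde z-z|_\infty+|W|_\infty\le C_1|\tilde z_0-z(0)|, \tag{7}
$$

where $C_1$ depends only on $C$ and $N$.

Suppose first that $q_t=Q_{U(t)}$, with $U$ as in Step 1. Then $(Uz,y)$ solves (5). Write the solution given by Lemma 3.1 as $(U\tilde z,\tilde y)$. Then (7) holds with $W=U^{-1}N(\tilde y-y)U\in\mathfrak h$.

A general $q$ is a weak-$*$ limit of curves $Q_{U(\cdot)}$. Indeed, on each short interval, approximate $q$ by a finite convex combination of fields $Q_g$ with $g\in H$. Let $U$ rest at each $g$ for the corresponding fraction of the interval, moving between these values in negligible time. The associated solutions converge uniformly to $z$. The compactness argument of Lemma 3.1, applied to $\tilde z$ and $W$, then gives (7).

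*Step 3: a Hamiltonian test.* With $dg$ the Haar probability measure on $G$, define

$$
\varphi_g(z,\xi)=\xi^\top Q_g(z),\qquad \bar\varphi=\int_G\varphi_g\,dg,\qquad \Psi=\frac12\int_G(\varphi_g-\bar\varphi)^2\,dg.
$$

For $\lambda\ge0$, Hamilton's equations for the polynomial $\bar\varphi+\lambda\Psi$ read

$$
\dot z=q_t(z),\qquad \dot\xi=-Dq_t(z)^\top\xi,\qquad q_t=\int_G w_g(t)\,Q_g\,dg,
$$

where $w_g=1+\lambda(\varphi_g-\bar\varphi)$ is evaluated along the solution. The weights $w_g$ have integral one.

The Hamiltonian is invariant under $(z,\xi)\mapsto(gz,g\xi)$. By Noether's theorem, $\xi^\top Wz$ is conserved for each fixed $W\in\mathfrak h$. Thus $\mathcal Z=\{(z,\xi):\xi\perp\mathfrak hz\}$ is invariant. Euler's identity also gives

$$
\frac d{dt}\,\xi^\top z=-\xi^\top q_t(z)=-(\bar\varphi+2\lambda\Psi). \tag{8}
$$

Consider a maximal backward solution in $\mathcal Z$ along which all $w_g\ge0$. We show that it is bounded, and hence defined for all $t\le0$.

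Since $q_t$ is even, $t\mapsto-z(-t)$ is an integral curve of $q_{-t}$. Applying (7) with $\tilde z_0=0$ gives $|z(-t)|\le C_1|z(0)|$.

Next apply (7) on $[-T,0]$ with $\tilde z(-T)=z(-T)+\eta\,\xi(-T)$, where $\eta>0$ is small. For $\Delta=\tilde z-z$, we have

$$
\frac d{dt}\,\xi^\top\Delta=\xi^\top\big(q_t(\Delta)+W\Delta\big)+\xi^\top Wz=O(\eta^2),
$$

because the last term vanishes on $\mathcal Z$. Therefore

$$
\eta|\xi(-T)|^2\le C_1\eta\,|\xi(0)|\,|\xi(-T)|+O(\eta^2).
$$

Letting $\eta\to0$ gives $|\xi(-T)|\le C_1|\xi(0)|$, which proves boundedness.

Now take $\lambda=0$. The weights equal one and $\bar\varphi$ is conserved. By (8), the bounded function $\xi^\top z$ has constant derivative $-\bar\varphi$ on $(-\infty,0]$. Hence $\bar\varphi=0$ on $\mathcal Z$.

For $\lambda>0$, it follows that $\Psi$ is conserved on $\mathcal Z$. The functions $g\mapsto\varphi_g$ lie in a fixed finite-dimensional space of continuous functions on $G$, so on $\mathcal Z$ we have $\max_g|\varphi_g|\le\mathrm{const}\cdot\sqrt\Psi$. Given an initial point in $\mathcal Z$, a small $\lambda>0$ therefore keeps all weights nonnegative along the whole solution. Equation (8) now forces $\Psi=0$.

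Thus $\xi^\top Q(z)=0$ whenever $\xi\perp\mathfrak hz$, which is the assertion. ∎

Assume from now on that the plant is not matched, so that $N\ne0$. Choose an irreducible $H$-invariant subspace $E$ on which $H$ acts nontrivially, and a unit vector $o\in E$. A connected Lie subgroup of $SO(E)$ that acts irreducibly is closed [13, Appendix 5]. Hence the restriction $H_E$ of $H$ to $E$ is compact, and

$$
M=Ho
$$

is a compact connected manifold without boundary, of dimension $d\ge1$.

Fix $\varepsilon\in(0,1/4]$ such that the nearest-point projection $\pi$ onto $M$ is smooth on a neighborhood of the tube

$$
\mathcal T=\{z\in\mathbb R^p:\operatorname{dist}(z,M)\le4\varepsilon\}.
$$

The projection commutes with $H$, and the distance to $M$ is $H$-invariant. By Lemma 3.2, $N(y)z+Q(z)\in\mathfrak hz$, so these terms do not change $\operatorname{dist}(z/\rho,M)$ for any fixed $\rho>0$. Put $L_0=1+\|[A\ \ B]\|$. A motion with $z(0)=\rho o$ then satisfies

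$$
\operatorname{dist}(z(t)/\rho,M)\le\frac{L_0}{\rho}\int_0^t|x(t')|\,dt' \tag{9}
$$

for as long as $z/\rho$ stays in $\mathcal T$.

The next lemma steers between nearby points of $M$.

**Lemma 3.3.** There are $\varepsilon'\in(0,\varepsilon/2]$ and a continuous map $(a,b)\mapsto y_{a,b}\in C^1([0,1],\mathbb R^m)$, defined for $a,b\in M$ with $|a-b|\le2\varepsilon'$, with the following properties. Each $y_{a,b}$ vanishes near $0$ and $1$. The solution of $\dot z=N(y_{a,b})z$ from $a$ ends at $b$ and stays within $\varepsilon$ of $a$.

*Proof.* The matrices $N_i|_E$ generate the Lie algebra of $H_E$. By Krener's proof of Chow's theorem [14], some product map

$$
P(s)=e^{s_lN_{i_l}}\cdots e^{s_1N_{i_1}}|_E
$$

is a local diffeomorphism into $H_E$ at a point $s^0$, which may be taken as small as we wish. Every $g\in H_E$ near $I$ is therefore $P(s^0)^{-1}P(s(g))$, with $s(g)$ continuous and close to $s^0$.

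For nearby $a,b\in M$, the inverse function theorem gives a unique small $W$ in the Lie algebra of $H_E$, orthogonal to the isotropy algebra of $a$, with $e^Wa=b$. It depends continuously on $(a,b)$. Factor $g=e^W$ as above, and realize the $2l$ factors by multiples of fixed bump functions with consecutive supports. The excursion is at most $\varepsilon$ once $s^0$, and then $\varepsilon'$, are small enough. ∎

A *family* of paths is a continuous map $S\times[0,1]\to M$, written $(\psi_\alpha)_{\alpha\in S}$, with $S$ compact. Call it *$K$-short* if $[0,1]$ has a partition into $K$ intervals such that, on each interval, every $\psi_\alpha$ stays within $\varepsilon$ of its value at the left endpoint. Homotopies of families are jointly continuous in all variables.

The following lemma is a variant of Gromov's estimate [10].

**Lemma 3.4.** There is $c_M>0$ such that, for every large $\ell$, there is a family $(\phi_\alpha)$ of $\ell$-Lipschitz loops at $o$ with the following property. If $\omega$ is any path starting at $o$, and $(\bar\phi_\alpha*\omega)$ is homotopic with fixed endpoints to a $K$-short family $(\psi_\alpha)$, then $K\ge c_M\ell$.

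*Proof.* Replace each of the $K$ pieces of $\psi_\alpha$ by the image under $\pi$ of its chord. The new path is pointwise within $3\varepsilon$ of the old one, so projecting the segments between them gives a homotopy. We may thus assume that each $\psi_\alpha$ has length $O(K)$ and is a continuous function of its $K-1$ interior vertices.

*Case 1: $\pi_1(M)$ is infinite.* The universal cover of $M$ is complete and unbounded, and each of its points is within bounded distance of a lift of $o$. For large $\ell$, there is therefore a loop $\phi_1$ that is shortest in its homotopy class and has length in $[\ell/2,\ell]$. Parametrize it with constant speed, let $\phi_0$ be constant, and take $S=\{0,1\}$. Then $\phi_1$ is homotopic to $\psi_0*\bar\psi_1$, so $\ell/2=O(K)$.

*Case 2: $\pi_1(M)$ is finite.* The universal cover $\tilde M$ is a closed simply connected manifold. We have $\pi_{2j+1}(\tilde M)\otimes\mathbb Q\ne0$ for some $j\ge1$. Otherwise its minimal Sullivan model would have only even generators, and hence zero differential [15, §15]. Its rational cohomology would then be a polynomial algebra, although it is finite-dimensional and nonzero in degree $d$.

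A smooth representative of a rationally nonzero class gives a map $\theta:S^{2j}\to\Omega\tilde M$ into the based loop space, which we identify with the identity component of $\Omega M$. Its loops are $\ell_0$-Lipschitz for some $\ell_0$.

By the Milnor–Moore theorem, $H_*(\Omega\tilde M;\mathbb Q)$ with the concatenation product is the universal enveloping algebra of $\pi_*(\Omega\tilde M)\otimes\mathbb Q$. By the Poincaré–Birkhoff–Witt theorem, all powers of a nonzero even-degree element of this Lie algebra are nonzero [15, §21].

Put $r=\lfloor\ell/\ell_0\rfloor$ and $S=(S^{2j})^r$. Let $\phi_\alpha=\theta(\alpha_1)*\cdots*\theta(\alpha_r)$, with equal time for each factor. These loops are $\ell$-Lipschitz, and

$$
\phi_*[S]=\big(\theta_*[S^{2j}]\big)^r\ne0\quad\text{in }H_{2jr}(\Omega M;\mathbb Q).
$$

Reversal and concatenation with $\omega$ are homotopy equivalences of path spaces, so $\psi_*[S]\ne0$ as well. But $\psi$ factors through the set of vertex sequences whose consecutive distances are less than $2\varepsilon$. This is an open subset of $M^{K-1}$, and it has no homology above degree $d(K-1)$. Hence $dK\ge2jr\ge\ell/\ell_0$. ∎

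**Remark 3.5.** When $M$ is a circle, Lemma 3.4 is a statement about winding numbers. With several inputs, $M$ can be a sphere of higher dimension. Every single loop is then contractible, which is why families are needed.

We can now prove the main result. The idea is that inputs of size $V$ have only a bounded effect on $z/\rho$ at radius $\rho=V$, and that this radius is reached in $O(\log V)$ steps of small relative size.

**Theorem 3.6.** Consider a plant (1).

(i) If it is matched, a δ-ISS feedback exists if and only if $(A,B)$ is stabilizable, and then a polynomial one exists.

(ii) If it is not matched, then for every δ-ISS feedback $k$ there are $c,R_0>0$ such that

$$
\Gamma_k(R)\ge e^{cR}\qquad\text{for all }R\ge R_0 .
$$

*Proof.* (i) An uncontrollable mode with nonnegative real part contradicts (2). If there is none, cancel $h$ and stabilize $\dot z=Az+By$, $\dot y=u$ by linear feedback.

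(ii) *Step 1: motions that follow the loops.* Let $R$ be large. For a small constant $\tau>0$, fixed below, put

$$
D_0=2+\tau^{-1}\max_{a,b}|y_{a,b}|_\infty,\qquad D=D_0+3C,\qquad T_0=\frac{2\varepsilon}{L_0D},
$$

$$
n=\lfloor T_0R/\tau\rfloor,\qquad t_j=j\tau/R,\qquad T=t_n\le T_0,\qquad \ell=n\varepsilon'.
$$

Take the family $(\phi_\alpha)$ of Lemma 3.4, and set $a_j=\phi_\alpha(j/n)$. Then $|a_{j+1}-a_j|\le\varepsilon'$.

Define a motion $x_\alpha$ from $(Ro,0)$ recursively. Write $\zeta=\pi(z/R)$, and on $[t_j,t_{j+1}]$ use

$$
y(t)=\frac R\tau\;y_{\zeta(t_j),\,a_{j+1}}\!\Big(\frac R\tau(t-t_j)\Big).
$$

This is defined provided $|\zeta(t_j)-a_j|\le\varepsilon'$, which holds for $j=0$. While $z/R\in\mathcal T$ we have $|x|\le D_0R$, so (9) prevents $z/R$ from leaving $\mathcal T$ before time $T$. Since $\pi$ commutes with $H$,

$$
\dot\zeta=N(y)\zeta+R^{-1}D\pi(z/R)\big(Q(z)+Az+By\big).
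$$

Over one step, the norm of the last term has integral at most $C_2(\tau+1/R)$, with $C_2$ independent of $\tau$ and $R$. Fix $\tau$ with $C_2\tau\le\varepsilon'/2$, and take $R\ge2C_2/\varepsilon'$.

The flow of $N(y)$ is orthogonal, so during the step $\zeta$ stays within $\varepsilon'$ of the path of Lemma 3.3. This gives $|\zeta(t_{j+1})-a_{j+1}|\le\varepsilon'$ and closes the induction. It also gives

$$
|\zeta_\alpha(t)-\phi_\alpha(t/T)|\le\varepsilon+3\varepsilon'\le3\varepsilon,\qquad |\zeta_\alpha(T)-o|\le\varepsilon'. \tag{10}
$$

The motions $x_\alpha$ and their inputs $v_\alpha$ from (4) depend continuously on $\alpha$ in the uniform norm. Put $V=\max\{R,\ \sup_\alpha|v_\alpha|_\infty\}$. Since $|x_\alpha|\le D_0R$ and $|\dot y_\alpha|=O(R^2)$,

$$
V\le\Gamma_k(D_0R)+O\big(R^{\max\{2,\deg h\}}\big). \tag{11}
$$

*Step 2: a homotopy supplied by the closed loop.* We deform $(\phi_\alpha)$ through families of paths starting at $o$, in three stages.

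- (a) Deform $\phi_\alpha$ to $s\mapsto\zeta_\alpha(sT)$ by projecting the segments between them. This is possible by (10).
- (b) Solve the closed loop with input $v_\alpha$ from $(\rho o,0)$, and take the path $s\mapsto\pi(z(sT)/\rho)$. Increase $\rho$ from $R$ to $V$.
- (c) Keep $\rho=V$, use the input $\lambda v_\alpha$, and decrease $\lambda$ from $1$ to $0$.

In stage (b), comparison with $x_\alpha$ through (3) gives

$$
|x|\le D_0R+C(1+\rho-R)\le(D_0+C)\rho .
$$

In stage (c), comparison with the end of stage (b) gives

$$
|x|\le(D_0+C)V+C(1+V)\le DV .
$$

Thus $|x|\le D\rho$ in both stages. By (9), $z/\rho$ stays in $\mathcal T$ on $[0,T]$, so the deformation is well defined and continuous.

Its final path $\omega$ does not depend on $\alpha$, because the final input is zero. Let $\psi_\alpha$ be the path traced by the free endpoint during the deformation. The deformation itself shows that $(\psi_\alpha)$ is homotopic to $(\bar\phi_\alpha*\omega)$ with fixed endpoints.

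*Step 3: the endpoint paths are short.* Let $\eta>0$ and $R\ge1/\eta$. In stage (b), consider the solutions for two radii $\rho\le\tilde\rho\le(1+\eta)\rho$. By (3),

$$
\left|\frac{\tilde z(T)}{\tilde\rho}-\frac{z(T)}\rho\right|\le\frac{C(1+\eta\rho)}\rho+D\eta\le(2C+D)\eta .
$$

In stage (c), changing $\lambda$ by at most $\eta$ changes $z(T)/V$ by at most $2C\eta$.

Fix $\eta$, independently of $R$, so that points of $\mathcal T$ within $(2C+D)\eta$ of each other have projections within $\varepsilon$. Stage (b) then needs $O(1+\log V)$ intervals and stage (c) needs $O(1)$. By (10), stage (a) moves the endpoint by at most $2\varepsilon'\le\varepsilon$, so it needs one interval.

Hence $(\psi_\alpha)$ is $K$-short with $K\le C_3(1+\log V)$, where $C_3$ does not depend on $R$. Lemma 3.4 yields

$$
C_3(1+\log V)\ge c_M\,\varepsilon'\lfloor T_0R/\tau\rfloor .
$$

So $V\ge e^{c'R}$ for some $c'>0$ and all large $R$. Together with (11), this proves (ii). ∎

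**Remark 3.7.** The proof of (ii) uses (2) only through (3). It therefore also applies to practical δ-ISS, where a constant is added to the right side of (2).

Neither restriction on $\dot z$ in Definition 2.1 can be dropped. Consider the two closed loops

$$
\dot z=-z+y^2,\qquad \dot y=-y-y^3+v,
$$

$$
\dot z=-z-|z|^2z+y\begin{bmatrix}0&-1\\1&0\end{bmatrix}z,\qquad \dot y=-y+v .
$$

In both, the symmetric part of the Jacobian is at most $-\tfrac12I$. Both are thus δ-ISS, with an unmatched nonlinearity and a polynomial feedback.

We turn to the upper bound. Let $\Phi_y$ be the transition matrix of $\dot z=(A+N(y(t)))z$. Call $(A,N)$ *uniformly exponentially stable* if there are $L\ge1$ and $a\in(0,1]$ with

$$
\|\Phi_y(t,t')\|\le Le^{-2a(t-t')}\qquad\text{for all continuous }y\text{ and all }t\ge t'. \tag{12}
$$

This holds, for example, when $A+A^\top\prec0$ and every $N_i$ is skew-symmetric.

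**Theorem 3.8.** Suppose that $Q=0$ and that (12) holds. Put $\sigma=1+|x|^2$, and choose an integer $r\ge1$ with $2r\ge\deg h$. Enlarge $L$ so that

$$
\|A\|+\|B\|+\sum_i\|N_i\|\le L,\qquad |h|\le L\sigma^r,\qquad \|Dh\|\le L\sigma^{r-1/2}.
$$

If $\mu\ge16\sqrt m\,L^2(2r+L)/a$, then

$$
k_i(x)=-(1+|x|^2)^r\sinh(\mu y_i),\qquad i=1,\dots,m, \tag{13}
$$

is a δ-ISS feedback, and

$$
|x(t)-\tilde x(t)|\le7L\big(e^{-at}|x(0)-\tilde x(0)|+|v-\tilde v|_\infty\big).
$$

*Proof.* We have $\frac12\frac d{dt}|y|^2\le\sigma^r|y|\,(L+|v|-\mu|y|)$. So $y$ is bounded on bounded time intervals. Since $z$ then solves a linear equation with bounded coefficients, the closed loop is forward complete.

Let $\chi=(\eta,w)$ solve the variational equation along any solution, with a bounded input variation $\nu$. Put $f(t)=e^{-at}|\chi(0)|+|\nu|_\infty$, which we may assume positive. It suffices to prove $|\chi|\le7Lf$, since the theorem then follows by integrating along a segment of initial states and inputs.

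With $d_i=\mu\sigma^r\cosh(\mu y_i)$, the variational equation is

$$
\dot\eta=(A+N(y))\eta+N(w)z+Bw,\qquad \dot w_i=-d_iw_i+\epsilon_i+\nu_i,
$$

where $\epsilon_i=Dh_i\,\chi-2r\sigma^{r-1}\sinh(\mu y_i)\,x^\top\chi$. Let $s=(1+|z|^2)^{1/2}\le\sqrt\sigma$. Then

$$
|N(w)z+Bw|\le Ls|w|,\qquad \frac{|\dot s|}s\le L\sigma\le\frac{d_i}4,\qquad s|\epsilon_i+\nu_i|\le\frac{d_i}\mu\big((2r+L)|\chi|+|\nu|\big).
$$

Fix $T>0$, and set

$$
\Lambda=\max_{[0,T]}\frac{|\chi|}f,\qquad b=\frac4\mu\big((2r+L)\Lambda+1\big).
$$

Split $w=w'+w''$, where $\dot w_i'=-d_iw_i'$ and $w'(0)=w(0)$.

The function $q_i=sw_i''$ starts at zero and satisfies, almost everywhere on $[0,T]$,

$$
\frac d{dt}|q_i|\le-\tfrac34d_i|q_i|+\tfrac14d_i\,bf .
$$

Since $\dot f\ge-af\ge-\tfrac12d_if$, comparison gives $|q_i|\le bf$. Thus $s|w''|\le\sqrt m\,bf$.

For $w'$, put $I(t)=\int_0^t\sigma\,dt'\ge t$. Then $|w'(t)|\le e^{-\mu I(t)}|\chi(0)|$, and

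$$
\int_0^te^{-2a(t-t')}s|w'|\,dt'\le e^{-at}|\chi(0)|\int_0^t\sigma e^{-(\mu-a)I}\,dt'\le\frac{f(t)}{\mu-a}\le\frac{f(t)}L .
$$

Also $\int_0^te^{-2a(t-t')}f(t')\,dt'\le f(t)/a$. Variation of constants and (12) now give

$$
|\eta|\le\big(2L+L^2\sqrt m\,b/a\big)f,\qquad |w|\le(1+\sqrt m\,b)f .
$$

By the choice of $\mu$,

$$
\Lambda\le3L+2L^2\sqrt m\,b/a\le3L+\tfrac12\Lambda+\tfrac16 .
$$

Hence $\Lambda\le7L$ for every $T$. ∎

Feedback (13) cancels nothing. Once the plant is known to have the form (1) with $Q=0$, only the bounds $L$, $a$ and $r$ are needed to implement it.

For one input, the hypotheses of Theorem 3.8 are also necessary, up to a change of coordinates and under a range condition. That condition is automatic when $N_1$ is invertible or $B=0$.

**Corollary 3.9.** Let $m=1$, $N_1\ne0$ and $B\in\operatorname{im}N_1$. A δ-ISS feedback exists if and only if $Q(z)=(\kappa z)N_1z$ for some row vector $\kappa$ and $(A-B\kappa,N)$ is uniformly exponentially stable. In that case the least possible order of growth is $e^{\Theta(R)}$.

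*Proof.* If $Q(z)=(\kappa z)N_1z$, replacing $y$ by $y+\kappa z$ removes $Q$ and changes $A$ to $A-B\kappa$. Theorems 3.6 and 3.8 then give sufficiency and the order of growth.

Conversely, suppose a δ-ISS feedback exists. By Lemma 3.2, we may take $N_1$ skew-symmetric, and $Q(z)$ is a multiple of $N_1z$ for every $z$. Since $N_1$ has rank at least two, two components $l_i,l_j$ of $N_1z$ are independent linear forms. The identity $Q_il_j=Q_jl_i$ shows that $l_i$ divides $Q_i$. Hence $Q(z)=(\kappa z)N_1z$ for some $\kappa$, and we may assume $Q=0$.

Choose $z_*$ with $N_1z_*=-B$. Then $w=z-z_*$ satisfies

$$
\dot w=(A+yN_1)w+Az_* .
$$

Take $T>0$ with $\beta(1,T)\le1/2$. By skew-symmetry, solutions with $w(0)=0$ satisfy $|w(T)|\le c_T$ for a constant independent of $y$.

Given a smooth $y$ and a unit vector $w_0$, consider the motion with $w(0)=nw_0$. Compare it with the closed-loop solution that has $w(0)=0$ and the same $y(0)$ and $v$. Applying (2) along $n$ unit steps gives

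$$
n|\Phi_y(T,0)w_0|\le n/2+2c_T .
$$

Letting $n\to\infty$ gives $\|\Phi_y(T,0)\|\le1/2$, and this extends to continuous $y$ by density. Since also $\|\Phi_y(t,0)\|\le e^{\|A\|t}$, condition (12) follows. ∎

Finally, we return to the program of [1]. Write (1) as $\dot x=\mathbf AF(x)+\mathbf Bu$, where $F(x)=\aleph(x)x$ is a vector of distinct monomials and $\aleph$ is a polynomial matrix. Take the rows of $\aleph$ that belong to linear monomials to be constant. Two experiments with common input samples $\mathbf U$ give samples $\mathbf J,\tilde{\mathbf J}$ of $F$ and exact derivative samples

$$
\mathbf X=\mathbf A\mathbf J+\mathbf B\mathbf U,\qquad \tilde{\mathbf X}=\mathbf A\tilde{\mathbf J}+\mathbf B\mathbf U .
$$

The program seeks a polynomial matrix $Y(x)$, constant matrices $\Sigma$ and $P\succ0$, and $\epsilon,\vartheta>0$ such that

$$
\mathbf JY=\tilde{\mathbf J}Y=\aleph P^{-1},\qquad \mathbf XY=\tilde{\mathbf X}Y=\Sigma,\qquad \Sigma+\Sigma^\top+\vartheta I\preceq-\epsilon P^{-1}. \tag{14}
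$$

**Corollary 3.10.** For a plant (1), suppose that the matrix obtained by stacking $\mathbf U$, $\mathbf J$ and $\tilde{\mathbf J}$ has full row rank. Then (14) is feasible if and only if some δ-ISS feedback satisfies $\Gamma_k(R)\le e^{o(R)}$.

*Proof.* If (14) holds, the polynomial feedback $k(x)=\mathbf UY(x)Px$ gives $\dot x=\Sigma Px+\mathbf Bv$ with $\Sigma P$ Hurwitz. This system is δ-ISS, as shown in [1].

Conversely, Theorem 3.6 shows that the plant is matched and that $(A,B)$ is stabilizable. So there is a polynomial matrix $\mathbf K$ for which $\mathbf A\aleph+\mathbf B\mathbf K$ is a constant Hurwitz matrix $A_c$. Define $P\succ0$ by $A_cP^{-1}+P^{-1}A_c^\top=-2I$. By the rank condition, there is a polynomial $Y$ with

$$
\mathbf UY=\mathbf KP^{-1},\qquad \mathbf JY=\tilde{\mathbf J}Y=\aleph P^{-1}.
$$

Then (14) holds with $\Sigma=A_cP^{-1}$, $\vartheta=1$ and small $\epsilon$. ∎

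## IV. Case Studies

**Rigid spacecraft.** Take the model used in [1], and replace the first two torques by dampers with rates $d_1,d_2>0$. After rescaling the remaining torque,

$$
\dot x_1=-d_1x_1+c_1x_2x_3,\qquad \dot x_2=-d_2x_2+c_2x_1x_3,\qquad \dot x_3=c_3x_1x_2+u,
$$

where $c_1=(J_2-J_3)/J_1$, $c_2=(J_3-J_1)/J_2$ and $c_3=(J_1-J_2)/J_3$.

If $J_3$ lies strictly between $J_1$ and $J_2$, then $c_1c_2>0$ and $H$ is unbounded. By Lemma 3.2, no δ-ISS feedback exists.

If $J_3$ is strictly the largest or strictly the smallest moment, then $c_1c_2<0$, and the function $|c_2|x_1^2+|c_1|x_2^2$ proves (12). A δ-ISS feedback exists, and the least order of growth is $e^{\Theta(R)}$.

For the inertias $(200,200,300)$ of [1] and $d_1=d_2=1$, the lower bound can be made explicit. With $\zeta=x_1+ix_2$, the plant is

$$
\dot\zeta=\big(-1+\tfrac i2x_3\big)\zeta,\qquad \dot x_3=u .
$$

The linear law $u=-x_3+v$ already gives ordinary ISS. Suppose that $u=k(x)+v$ achieves

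$$
|x(t)-\tilde x(t)|\le g\big(|x(0)-\tilde x(0)|+|v-\tilde v|_\infty\big).
$$

For $\zeta(0)=\rho>0$, we have $\zeta(1)=\rho e^{-1+i\Theta}$ with $\Theta=\frac12\int_0^1x_3\,dt$. Hence $\Theta$ changes at rate at most $eg/\rho$ per unit change of $\rho$, $x_3(0)$ or $v$.

At $\rho=1$, consider the motions $x_3\equiv R\ge1$ and $x_3\equiv0$. Their values of $\Theta$ differ by $R/2$. Their initial states and inputs differ in total by at most $V=R+2\Gamma_k(R+1)$. Connect them by raising $\rho$ to $V$, interpolating $x_3(0)$ and $v$, and lowering $\rho$ back to $1$. This gives $R/2\le eg(1+2\log V)$, that is,

$$
R+2\Gamma_k(R+1)\ge\exp\Big(\frac R{4eg}-\frac12\Big).
$$

The exponent in this bound is inversely proportional to the incremental gain.

**Lorenz system.** For positive $a_1,a_2,a_3$, consider

$$
\dot y=a_1(z_1-y)+u,\qquad \dot z_1=a_2y-z_1-yz_2,\qquad \dot z_2=-a_3z_2+yz_1 .
$$

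Here $N_1$ is nonzero and skew-symmetric, and $A=\operatorname{diag}(-1,-a_3)$. For large $\mu$, the law $k(x)=-(1+|x|^2)\sinh(\mu y)$ is a δ-ISS feedback. No polynomially bounded law is.

**Bloch-type dynamics.** The same conclusions, with feedback (13), hold for $\dot z=-z+y\times z$, $\dot y=u$ on $\mathbb R^3\times\mathbb R^3$. Here $M=S^2$, so there is no winding number, and the lower bound rests on Case 2 of Lemma 3.4.

## V. Conclusion

For plants whose unactuated equations are at most quadratic and affine in the actuated states, static feedback of subexponential growth can achieve global δ-ISS only if every nonlinearity can be cancelled. On this class, and with rich noise-free data, the program of [1] therefore succeeds whenever any polynomial feedback does. For uniformly exponentially stable bilinear dynamics, exponential growth is also sufficient.

We have not determined the best constant in the exponent, nor whether exponential growth suffices for every plant (1) that admits a δ-ISS feedback. The lower bound uses unrestricted external inputs and the Euclidean distance. Bounded input sets, other metrics and dynamic controllers are not covered.
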